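\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{\bfseries The Birthday Barrier for Tradable It\^o Signatures:\\ Sharp Hedging Errors on a Finite Trading Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coordinates of the discretized It\^o signature are gains of self-financing strategies. We ask how much is lost by trading only these strategies on $n$ dates, with no limit on signature depth or training data. For Brownian prices, the best mean-square hedging error is of order $n^{-3/4}$ for European, Asian and lookback options, whereas delta hedging achieves $n^{-1}$. For digital and one-touch options it is of order $n^{-1/4}$. We compute all the leading constants. In particular, the error for a floating-strike lookback is asymptotically four times that for an at-the-money call. For European payoffs, an exact formula identifies the loss with a birthday problem and shows that no nonuniform grid reduces it. The lower bounds persist under a general drift. Finally, adding realized variance to the path restores the optimal rate for a call, and adding realized cubic variation as well restores the optimal constant.
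\end{abstract}

\noindent\textbf{Keywords:} Discrete-time hedging, It\^o signature, Birthday problem, Lookback options, Wiener chaos.

\medskip
\noindent\textbf{JEL Classification:} G11; G13; C63

\section{Introduction}

\paragraph{Hedging on a Grid.}
A hedge that is rebalanced $n$ times leaves a residual risk even in a complete market. For a European call, the mean-square error of delta hedging is of order $1/n$ \citep{BKL,GT}. Any method that selects a hedge from a restricted family of strategies should be measured against this benchmark.

\paragraph{Tradable Signatures.}
\citet{GWZ} propose such a family. They observe that every coordinate of the discretized It\^o signature of price and time is a trading gain or a cash amount. A regression of the payoff on these coordinates is therefore already a hedge. In the constant-diffusion model, their Theorem~7 bounds its error by a statistical term plus an oracle error $\cE_{\rm or}(m,\pi_n)$, the error of the best portfolio of depth $m$ on the grid $\pi_n$. Under a compactness hypothesis, they state that the oracle error vanishes when first the mesh tends to zero and then the depth tends to infinity. No rate is given.

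\paragraph{The Finite-Grid Gap.}
A trader meets these limits in the other order: the rebalancing dates are given, and the depth is a choice. This raises a question. \emph{On a given grid, does a sufficiently deep tradable signature hedge as well as the delta hedge, and if not, how much does it lose?} Continuous-time universality does not decide this. The discretized signature never uses the same increment twice, a restriction that disappears in the continuous-time limit at each fixed depth.

\paragraph{This Work.}
We show that the restriction changes the exponent of the hedging error, and we compute the loss. The $k$th Wiener chaos of a European payoff can be pictured as $k$ independent random times, and the signature retains only the configurations in which these times fall in different trading periods. As in the birthday problem, coincidences begin when $k$ is of order $\sqrt n$. An unrestricted hedge only needs the \emph{last} time to be alone in its period, which remains likely until $k$ is of order $n$.

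\paragraph{Main Results.}
\begin{enumerate}
\item For every European payoff, grid and depth, the oracle error is the expected tail of the Hermite series cut at the first birthday coincidence. The uniform grid is exactly optimal (Theorem~\ref{thm:birthday} and Corollary~\ref{cor:depth}).
\item We find the exact asymptotics of the oracle error for European, Asian, digital, one-touch and lookback options (Theorem~\ref{thm:main}). This is the main result. The running maximum has kinks at every time scale, and all of them contribute to its constant.
\item The lower bounds hold under every $C^1$ drift of linear growth. The exact asymptotics for the call extend to the signature of returns in the Black--Scholes model (Theorem~\ref{thm:drift} and Corollary~\ref{cor:bs}).
\item We determine how much is recovered by adding power variations to the path. For a call, squares recover the optimal rate and cubes recover the optimal constant. For a digital, no fixed number of powers recovers the rate (Theorem~\ref{thm:powers}).
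\end{enumerate}

\paragraph{Related Literature.}
The quantitative results closest to ours concern other approximation problems. \citet{ABPR} obtain sharp truncation and discretization rates for Stratonovich signature series whose coefficients are prescribed and satisfy a growth condition. Their mean-square discretization error is $O(1/n)$, uniformly in the depth. \citet{HSSWZ} obtain rates in the depth for smooth functionals, and use the Wiener chaos in the Brownian case. Here the coefficients are optimized, the payoffs are not smooth, and the error is bounded below uniformly in the depth. \citet{CKP} obtain universality of It\^o signatures by adjoining the quadratic variation. For Brownian motion in continuous time that extension is redundant. Theorem~\ref{thm:powers} shows that on a grid it changes the exponent. The power letters we use are those of the iterated-sums signature of \citet{DET}.

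The dependence of discrete hedging rates on payoff regularity is studied by \citet{GT}. \citet{Geiss} shows that graded grids restore the rate $1/n$ for digitals, and \citet{GH} describe such rates through Hermite coefficients, a tool we also use.

Approximating a fixed chaos by off-diagonal sums goes back to \citet{Ito}. Quantitative versions for polynomials of bounded degree are known as multilinearization \citep{Kane,DS}, and the collision count behind Theorem~\ref{thm:birthday} is the same idea. The limit laws for birthday coincidences are classical \citep{KN,Holst}, as is the extremality of the uniform distribution \citep{Munford}. Our constants are weighted Gaussian surface areas, in analogy with the semigroup description of Gaussian perimeter in \citet{Ledoux}. We know of no earlier sharp asymptotics for the distance from a nonsmooth Wiener functional to the multi-affine functions of its increments.

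\paragraph{Outline.}
Section~\ref{sec:grid} sets up the problem and gives the birthday formula. Section~\ref{sec:sharp} states the sharp asymptotics, Section~\ref{sec:powers} treats power variations, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{app}.

\section{Signature Portfolios on a Finite Grid}\label{sec:grid}

\subsection{Definition of the Oracle Error}

Unless stated otherwise, the price $X$ is a standard Brownian motion on $[0,1]$. This is the constant-diffusion benchmark of \citet{GWZ}, with one asset and under its martingale measure. We realize $X$ as the coordinate process on the space $\Omega$ of continuous paths starting at $0$, with the uniform norm. For a deterministic partition $\pi_n=\{0=t_0<\dots<t_n=1\}$, let $\Delta_i$ denote the increment over $[t_{i-1},t_i]$, and put $\xi_i=\Delta_iX/\sqrt{\Delta_it}$. The uniform partition is $\pi_n^{\rm u}$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $h_k$ for the orthonormal Hermite polynomials.

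\begin{definition}[Discretized It\^o signature and hedging errors]
Let $\tilde X_t=(X_t,t)$. For a word $\mathbf i=(i_1,\dots,i_k)\in\{1,2\}^k$, set
\[
S^{\mathbf i}=\sum_{1\le j_1<\dots<j_k\le n}\Delta_{j_1}\tilde X^{i_1}\cdots\Delta_{j_k}\tilde X^{i_k},\qquad S^{\emptyset}=1 .
\]
For $F\in L^2$, the oracle error $\cE_{\rm or}(m,\pi_n;F)$ is the squared $L^2$ distance from $F$ to the span of the $S^{\mathbf i}$ with $|\mathbf i|\le m$. On the uniform grid, put
\[
\cE_n(F)=\inf_m\cE_{\rm or}(m,\pi_n^{\rm u};F),\qquad
\cV_n(F)=\inf_{p,\theta}\E\Big[\Big(F-p-\sum_{i}\theta_i\Delta_iX\Big)^2\Big],
\]
where $p\in\R$ and $\theta_i\in L^2(\mathcal F_{t_{i-1}})$.
\end{definition}

Thus $\cV_n$ is the error of the best unrestricted hedge, and tradability gives $\cV_n\le\cE_n$.

\subsection{The Birthday Formula}

A function of $(\xi_1,\dots,\xi_n)$ is \emph{multi-affine} if it is a linear combination of the products $\xi_V=\prod_{i\in V}\xi_i$, $V\subset\{1,\dots,n\}$. Draw independent uniform times in $[0,1]$, one after another. Let $B$ be the index of the first draw that falls in a trading period already visited.

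\begin{theorem}[Saturation and the birthday formula]\label{thm:birthday}
For $m\ge n$, the signature portfolios of depth $m$ are exactly the multi-affine functions. If $F=\sum_kc_kh_k(X_1)\in L^2$ and $\mathsf T(x)=\sum_{k\ge x}c_k^2$, then for all $m$ and $\pi_n$,
\[
\cE_{\rm or}(m,\pi_n;F)=\E\big[\mathsf T\big(B\wedge(m+1)\big)\big]\ \ge\ \cE_{\rm or}(m,\pi_n^{\rm u};F).
\]
\end{theorem}

The grid therefore acts as a second, random truncation level. Concentrating trades near maturity, the usual remedy for an irregular payoff, cannot help a signature hedge of a European claim.

Throughout, we set $\lambda=3/2$ for payoffs with a kink, such as $(X_1-K)^+$, and $\lambda=1/2$ for payoffs with a jump, such as $\one\{X_1>K\}$.

\begin{corollary}[Useful depth]\label{cor:depth}
Let $F=(X_1-K)^+$ or $F=\one\{X_1>K\}$, and let $\mathbf e$ be a standard exponential variable. If $n\to\infty$ and $m/\sqrt{2n}\to c\in(0,\infty]$, then
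\[
\cE_{\rm or}(m,\pi_n^{\rm u};F)\sim\frac{\varphi(K)}{2\pi\lambda}\,\E\big[(\sqrt{\mathbf e}\wedge c)^{-\lambda}\big]\,(2n)^{-\lambda/2}.
\]
\end{corollary}

Depth beyond the order $\sqrt n$ thus brings no improvement in the rate.

\section{Sharp Analysis of the Oracle Hedging Error}\label{sec:sharp}

\subsection{Path-Dependent Payoffs}

Let $M=\max_{[0,1]}X$. Define
\[
\kappa_0=\frac{\Gamma(3/4)}{2^{1/4}\pi},\qquad
\kappa_1=\frac{\Gamma(1/4)}{3\cdot2^{3/4}\pi},\qquad
f_T(y,t)=\frac{y\,e^{-y^2/(2t)}}{\pi\,t^{3/2}\sqrt{T-t}} .
\]
The function $f_T$ is the joint density of the Brownian maximum on $[0,T]$ and its location.

\begin{theorem}[Sharp oracle error]\label{thm:main}
As $n\to\infty$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item \textup{(European and Asian options.)} Let $0\ne\nu\in C^1[0,1]$, let $Y=\int_0^1\nu_t\,dX_t$, and let $p$ be the density of $Y$. For $K\in\R$,
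\[
\cE_n\big((Y-K)^+\big)\sim\kappa_1\,p(K)\,\|\nu\|_{L^4}^3\,n^{-3/4},\qquad
\cE_n\big(\one\{Y>K\}\big)\sim\kappa_0\,p(K)\,\|\nu\|_{L^4}\,n^{-1/4}.
\]
\item \textup{(One-touch options.)} For $K>0$,
\[
\cE_n\big(\one\{M>K\}\big)\sim\kappa_0\,n^{-1/4}\int_0^1t^{1/4}f_1(K,t)\,dt .
\]
\item \textup{(Lookback options.)} For $K\ge0$,
\[
\cE_n\big((M-K)^+\big)\sim\kappa_1n^{-3/4}\Bigg[\int_0^1t^{3/4}f_1(K,t)\,dt
+\frac{\varphi(0)}{\pi}\iint_{0<s<t<1}\frac{e^{-K^2/(2s)}\,ds\,dt}{(t-s)^{3/4}\sqrt{s(1-t)}}\Bigg].
\]
In particular, $\cE_n(M-X_1)=\cE_n(M)\sim4\,\cE_n(X_1^+)$.
\end{enumerate}
\end{theorem}

All these constants come from one rule. The error concentrates within distance $n^{-1/4}$ of the surfaces in path space where the payoff is singular. Each surface is weighted by a power of the $L^4[0,1]$ norm of its normal direction. In part (c), the first integral comes from the surface $\{M=K\}$. The second comes from the paths whose maximum is attained at two times $s<t$.

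\begin{remark}[Comparison with delta hedging]\label{rem:delta}
Let $N$ be a martingale bounded by $1$. Orthogonality of increments gives
\[
\sum_i\int_{t_{i-1}}^{t_i}\E(N_t-N_{t_{i-1}})^2\,dt\le1/n
\]
on the uniform grid. The delta of $(Y-K)^+$ is $\nu_t\,\PP(Y>K\mid\mathcal F_t)$, so $\cV_n=O(1/n)$. The delta of $M$ is $2-2\Phi\big((\max_{[0,t]}X-X_t)/\sqrt{1-t}\big)$. By L\'evy's theorem this process has the law of $1-|N|$, where $N_t=2\Phi(X_t/\sqrt{1-t})-1$. Hence $\cV_n(M-X_1)\le1/n$. In both cases $\cE_n/\cV_n$ grows at least like $n^{1/4}$.
\end{remark}

\begin{table}[htbp]
\centering
\caption{Asymptotic mean-square errors on $n$ uniform dates. The last column follows from Remark~\ref{rem:delta} and Theorem~\ref{thm:powers}.}
\begin{tabular}{llll}
\toprule
Contract & Payoff & Best signature hedge & Best hedge\\
\midrule
European call & $X_1^+$ & $0.0913\,n^{-3/4}$ & $0.125\,n^{-1}$\\
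Asian call & $(\int_0^1X_t\,dt)^+$ & $0.0473\,n^{-3/4}$ & $O(n^{-1})$\\
Floating-strike lookback put & $M-X_1$ & $0.3650\,n^{-3/4}$ & at most $n^{-1}$\\
Digital call & $\one\{X_1>0\}$ & $0.1309\,n^{-1/4}$ & $O(n^{-1/2})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Drift and Black--Scholes Dynamics}

The benchmark of \citet{GWZ} allows a state-dependent drift. Increments are then dependent, but the obstruction remains.

\begin{theorem}[Lower bound under drift]\label{thm:drift}
Let $b\in C^1(\R\times[0,1])$ have linear growth, and let $\PP^b$ be the law of the solution of $dX_t=b(X_t,t)\,dt+dW_t$, $X_0=0$. Define $\cE_n^b$ as $\cE_n$, with $\PP^b$ in place of Wiener measure $\PP$. For every payoff $F$ in Theorem~\ref{thm:main},
\[
\liminf_{n\to\infty}n^{\lambda/2}\,\cE_n^b(F)>0 .
\]
\end{theorem}

If $d\PP^b/d\PP$ is bounded, as for $b(x,t)=-\theta x$ with $\theta\ge0$, Theorem~\ref{thm:main} supplies an upper bound of the same order. We do not prove a matching upper bound for general $b$.

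Next let the traded asset be $S_t=S_0e^{\sigma X_t-\sigma^2t/2}$ with $\sigma>0$. Form the signature with the simple returns $\Delta_iS/S_{t_{i-1}}$ in place of $\Delta_iX$. Its coordinates are tradable in $S$ and cash. Let $\cE_n^{\rm ret}$ be the corresponding error.

\begin{corollary}[Black--Scholes call]\label{cor:bs}
For $K>0$ and $d_2=(\log(S_0/K)-\sigma^2/2)/\sigma$,
\[
\cE_n^{\rm ret}\big((S_1-K)^+\big)\sim\kappa_1\,\sigma^2K^2\varphi(d_2)\,n^{-3/4}.
\]
\end{corollary}

\section{Recovering the Optimal Rate with Power Variations}\label{sec:powers}

We return to Brownian prices and the uniform grid. Fix $r\ge1$, and enlarge the alphabet so that the available increments are $\Delta_it,\Delta_iX,(\Delta_iX)^2,\dots,(\Delta_iX)^r$. Keep the constants and the words whose last non-time letter is $\Delta X$. The new letters then enter only the positions, so every retained coordinate is still tradable in the asset and cash. Let $\cE_n^{(r)}$ be the best error in this class at unlimited depth. In particular, $\cE_n^{(1)}=\cE_n$.

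\begin{theorem}[Excess error with $r$ powers]\label{thm:powers}
Let $F=(X_1-K)^+$ or $F=\one\{X_1>K\}$. For each fixed $r\ge1$,
\[
\cE_n^{(r)}(F)-\cV_n(F)\sim\frac{\varphi(K)}{2\pi\lambda}\,\Gamma\Big(1-\frac{\lambda}{r+1}\Big)\big((r+1)!\,n^r\big)^{-\lambda/(r+1)} .
\]
Moreover, $\cV_n\sim\Phi(K)(1-\Phi(K))/(2n)$ for the call, and $\cV_n=O(n^{-1/2})$ for the digital.
\end{theorem}

For the at-the-money call, realized variance gives
\[
\cE_n^{(2)}/\cV_n\longrightarrow1+\frac{4}{3\sqrt3\,\pi}\approx1.245 .
\]
With cubes, the excess is of order $n^{-9/8}$, so $r=3$ is the smallest choice that is asymptotically variance-optimal. For the digital, the excess is of order $n^{-r/(2r+2)}$ and dominates $\cV_n$ for every $r$.

\section{Conclusion}\label{sec:conclusion}

On a finite grid, tradable It\^o signatures span only the multi-affine functions of the increments. For the standard contracts considered here, this costs a power of $n$ that neither depth nor data can remove. For a call, two more path coordinates remove the loss asymptotically and preserve tradability.

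Three questions are left open. We have not optimized the grid for path-dependent payoffs. We have not found the effect of power variations on lookback options. Finally, our results do not cover the signature of an unnormalized price with state-dependent volatility.

\appendix
\numberwithin{equation}{section}
\section{Lemmas and Proofs}\label{app}

Except in the proof of Theorem~\ref{thm:birthday}, the grid is uniform and $\eps=n^{-1/4}$. The norm of a random variable is its $L^2(\PP)$ norm. Put $e_i(t)=\sqrt n\,|[0,t]\cap[t_{i-1},t_i]|$. Then $X=\sum_i\xi_ie_i+X^\circ$, where $X^\circ$ consists of Brownian bridges independent of $\xi$. Let $\partial_i$ be the derivative in the direction $e_i$, and write
\[
|\partial^2R|=\Big(\sum_i(\partial_i^2R)^2\Big)^{1/2}.
\]
We call $R:\Omega\to\R$ \emph{smooth} if it is continuous and is $C^2$ along each $e_i$, with bounded first and second derivatives.

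Expand a random variable in the $h_k(\xi_i)$, with $X^\circ$ and the other increments fixed. Let $E_i$ and $P_i$ be the projections onto the terms with $k=0$ and $k\le1$. These projections commute with each other, and $P_j$ commutes with $\partial_i$ for $j\ne i$. Put $Q=1-P_1\cdots P_n$. Since $h_k'=\sqrt k\,h_{k-1}$, a smooth $R\in L^2$ satisfies
\begin{gather}
\|(1-E_i)R\|\le\|\partial_iR\|,\qquad
\|QR\|^2\le\sum_i\|(1-P_i)R\|^2\le\tfrac12\E|\partial^2R|^2,\label{eq:poincare}\\
0\le\tfrac12\|\partial_i^2R\|^2-\|(1-P_i)R\|^2\le\tfrac12\|(1-E_i)\partial_i^2R\|^2 .\label{eq:second}
\end{gather}

\subsection{Lemmas}

We first smooth the maximum, using a different width at each time scale. Fix a convex $\rho\in C^\infty(\R)$ with $\rho(x)=x^+$ for $|x|\ge1$. Put $\chi(x)=\rho(x)-x^+\in[0,1]$, $\rho_a(x)=a\rho(x/a)$ and $\chi_a(x)=a\chi(x/a)$.

Let $\cD_j$ be the set of closed dyadic subintervals of $[0,1]$ of length $2^{-j}$. For a dyadic interval $I$ with midpoint $c$ and halves $I_-,I_+$, put
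\[
M_I=\max_IX,\qquad G^I=M_{I_+}-M_{I_-}=L_+-L_-,\qquad L_\pm=M_{I_\pm}-X_c .
\]
The variable $L_\pm$ depends only on the increments in $I_\pm$, and has a half-normal density bounded by $C|I|^{-1/2}$.

Given $a>0$, set $a_j=a2^{-j/4}$ and consider the recursion
\begin{equation}\label{eq:rec}
U_I=U_{I_-}+\rho_{a_j}(D_I),\qquad D_I=U_{I_+}-U_{I_-},\qquad I\in\cD_j .
\end{equation}
Define weights by $w_{[0,1]}=1$, $w_{I_+}=w_I\rho'_{a_j}(D_I)$ and $w_{I_-}=w_I-w_{I_+}$. They are nonnegative and sum to one on each level. Put
\[
U=U_{[0,1]},\qquad Z_j=\sum_{I\in\cD_j}w_I\one\{|D_I|\le a_j\}\in[0,1],\qquad \Theta_k=\sum_{j\ge k}a_jZ_j^{1/2}.
\]
Let $U^{[k]}$ be the root value when \eqref{eq:rec} is started from the values $M_I$, $I\in\cD_k$. Thus $U^{[0]}=M$.

\begin{lemma}[Multiscale smoothing of the maximum]\label{lem:soft}
The recursion has a smooth solution with the following properties, where $C$ depends only on $\rho$.
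\begin{enumerate}[label=(\roman*)]
\item For $I\in\cD_j$, we have $0\le U_I-M_I\le Ca_j$, and $\partial_iU_I$ lies in the convex hull of $\{e_i(t):t\in I,\ X_t\ge M_I-Ca_j\}$.
\item $0\le U-U^{[k]}\le\Theta_k$ and $|\partial^2U|\le C\eps^2a^{-2}\Theta_0$.
\item $\|\Theta_k\|\le Ca^{3/2}2^{-k/24}$.
\end{enumerate}
Parts (ii) and (iii) also hold for the subtree rooted at any dyadic interval, with constants depending on that interval.
\end{lemma}

\begin{proof}
\textbf{Step 1: construction and (i).} Start \eqref{eq:rec} at level $J$ with $U_I=X_{\min I}$. The map $(x,y)\mapsto x+\rho_a(y-x)$ is convex, nondecreasing and $1$-Lipschitz for the maximum norm. Its value lies in $[x\vee y,\,x\vee y+a]$. Since $\sum a_j<\infty$, each $U_I$ converges as $J\to\infty$, uniformly on compact subsets of $\Omega$, and the limit obeys the first bound in (i).

At finite $J$, the chain rule gives $\partial_iU_I\in e_i(I)$ and
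\begin{equation}\label{eq:chain}
\partial_i^2U=\sum_j\sum_{I\in\cD_j}w_I\,\rho''_{a_j}(D_I)(\partial_iD_I)^2,\qquad
|\partial_iD_I|\le\sqrt n\,|I\cap[t_{i-1},t_i]|,
\end{equation}
with the same formula on subtrees. The $j$th term is at most $Cn4^{-j}/a_j$, which is summable. The second derivatives are thus bounded uniformly in $J$, so the first derivatives converge locally uniformly along lines parallel to $e_i$. By \eqref{eq:chain}, so do the second derivatives. The limit is therefore smooth and satisfies \eqref{eq:chain}.

A child $I'$ of $I\in\cD_j$ receives a positive share of the weight only if $U_{I'}\ge U_I-2a_j$. Hence every descendant $I'$ with a positive share has $M_{I'}\ge M_I-Ca_j$. On each level, $\partial_iU_I$ is the average of the $\partial_iU_{I'}$ with these shares. Letting the level tend to infinity completes (i).

\textbf{Step 2: proof of (ii).} The function $\rho(x)-x\rho'(x)$ is at most $1$ and vanishes for $|x|\ge1$. With $\beta=\rho'_{a_j}(D_I)$, it follows that
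\[
U_I-M_I\le(1-\beta)(U_{I_-}-M_{I_-})+\beta(U_{I_+}-M_{I_+})+a_j\one\{|D_I|\le a_j\}.
\]
The root value is a convex nondecreasing function of the level-$k$ values, and its gradient at $(U_I)_{I\in\cD_k}$ is $(w_I)_{I\in\cD_k}$. Iterating the last inequality gives
\[
0\le U-U^{[k]}\le\sum_{I\in\cD_k}w_I(U_I-M_I)\le\sum_{j\ge k}a_jZ_j\le\Theta_k .
\]
Next, $\sum_i(\partial_iD_I)^4\le|I|/n$. By Jensen's inequality, the $j$th term of \eqref{eq:chain} has squared Euclidean norm in $i$ at most
$Ca_j^{-2}2^{-j}n^{-1}Z_j=C\eps^4a^{-4}a_j^2Z_j$. Summing the norms over $j$ proves (ii).

\textbf{Step 3: proof of (iii).} Let $I=[s,t]\in\cD_j$ and $\ell=2^{-j}$. By Step~1,
\[
w_I\one\{|D_I|\le a_j\}\le\one\{M-M_I\le Ca,\ |G^I|\le Ca_j\}.
\]
Let $O_I$ be the oscillation of $X$ on $I$. Given the increments in $I$, the paths seen backward from $s$ and forward from $t$ are independent Brownian motions. The reflection principle bounds the conditional probability of $\{M-M_I\le Ca\}$ by
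\[
\frac{C(O_I+a+\sqrt\ell)^2}{\sqrt{(s+\ell)(1-t+\ell)}} .
\]
Given the increments in either half of $I$, the event $\{|G^I|\le Ca_j\}$ has probability at most $Ca_j/\sqrt\ell$. Since $O_I\le O_{I_-}+O_{I_+}$, we obtain
\[
\E\big[(O_I+a+\sqrt\ell)^2;\,|G^I|\le Ca_j\big]\le C(\ell+a^2)a_j/\sqrt\ell .
\]
The sum over $I\in\cD_j$ of $((s+\ell)(1-t+\ell))^{-1/2}$ is at most $C/\ell$. Thus $\E Z_j\le C(1+a^2/\ell)a_j/\sqrt\ell$. Together with $Z_j\le1$, this yields
\[
a_j^2\,\E Z_j\le Ca^3\ell^{1/4}+C\min\{a^2\ell^{1/2},\,a^5\ell^{-3/4}\}\le Ca^3\ell^{1/12},
\]
where we used $\min\{x,y\}\le x^{2/3}y^{1/3}$. Minkowski's inequality proves (iii). On a subtree, Step~2 is unchanged and (iii) follows by Brownian scaling.
\end{proof}

We now describe the surfaces on which payoffs are singular. Functions $\Psi_n$ \emph{converge continuously} to $\Psi$ at $\omega$ if $\Psi_n(\omega_n)\to\Psi(\omega)$ whenever $\omega_n\to\omega$. Write $i(t)=\lfloor nt\rfloor+1$.

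\begin{definition}[Thresholds]
A \emph{threshold} is a continuous $G:\Omega\to\R$, together with a finite measure $\Lambda$ on $\Omega$, a bounded measurable process $\nu$, and smooth functions $G_n$, such that:
\begin{enumerate}[label=(T\arabic*)]
\item $\eps^{-1}\E[\Psi\,\psi(G/\eps)]\to\int\Psi\,d\Lambda\int\psi\,dx$ for all $\Psi\in C_b(\Omega)$ and $\psi\in C_c(\R)$;
\item $|G_n-G|\le C\eps$, $|\partial_iG_n|\le C/\sqrt n$, and for every $L>0$,
\[
\E\big[|G_n-G|^2+|\partial^2G_n|^2;\ |G|\le L\eps\big]=o(\eps^3);
\]
\item for each $t\in(0,1)$, $\sqrt n\,\partial_{i(t)}G_n$ converges continuously to $\nu_t$ at $\Lambda$-almost every path.
\end{enumerate}
Thresholds $G,G'$ are \emph{transversal} if $\PP(|G|\vee|G'|\le L\eps)=o(\eps)$ for every $L$.
\end{definition}

We use the following path decomposition \citep{Denisov,Imhof}. Given the location $\tau$ of the maximum $M$ of Brownian motion on $[0,T]$, the paths $M-X_{\tau-\cdot}$ and $M-X_{\tau+\cdot}$ are independent Brownian meanders of lengths $\tau$ and $T-\tau$. The endpoint of a meander of length $s$ exceeds $y\ge0$ with probability $e^{-y^2/(2s)}$. Given its endpoint, a meander is a three-dimensional Bessel bridge. Consequently, the law of $X$ given $M=y$ has a version that is weakly continuous in $y>0$, and under it the maximizer is unique and has a density.

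\begin{lemma}[Examples of thresholds]\label{lem:thresholds}
Fix $A>0$ and take $a=A\eps$ in Lemma~\ref{lem:soft}. Let $\tau$ and $\tau_\pm$ be the maximizers of $X$ on $[0,1]$ and on $I_\pm$. Each row below defines a threshold.
\[
\begin{array}{lll}
G&G_n&\nu_t\\ \hline
Y-K&Y-K&\nu_t\text{ from Theorem~\ref{thm:main}(a)}\\
M-K\quad(K>0)&U-K&\one\{t<\tau\}\\
G^I&D_I&\one\{\tau_-<t<\tau_+\}
\end{array}
\]
In the first two rows, $\Lambda$ is $\PP(\,\cdot\mid G=0)$ times the density of $G$ at $0$. In the third it is
\[
\Lambda_I=\int_0^\infty\PP(\,\cdot\mid L_-=L_+=y)\,p_I(y)^2\,dy,
\]
where $p_I$ is the density of $L_\pm$. The threshold $M-K$ and the thresholds $G^I$ are pairwise transversal. Also, $\Lambda_I(M=K)=0$ for all $K\ge0$.
\end{lemma}

\begin{proof}
Integration by parts defines $Y$ as a continuous linear functional on $\Omega$. In each row, (T1) follows from continuity of the densities, weak continuity of the conditional laws, and dominated convergence. Conditions (T2) and (T3) are immediate in the first row. In the other rows, Lemma~\ref{lem:soft}(i) gives the pointwise bounds in (T2). It also gives (T3), because near-maximizers of $\omega_n$ converge to the maximizer of $\omega$ when the latter is unique.

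For $I\ne I'$ and $K\ge0$ we claim that, with constants depending on the intervals,
\begin{equation}\label{eq:trans}
\PP(|G^I|\le\delta,\ |G^{I'}|\le\delta)\le C\delta^2,\qquad
\PP(|G^I|\le\delta,\ |M-K|\le\delta')\le C\delta(\delta+\delta').
\end{equation}
For the first bound, suppose $|I|\ge|I'|$. One half of $I$ does not overlap $I'$, and we condition on the increments outside that half. For the second, let $I=[s,t]$ have midpoint $c$. On the event in question, either $M_{[0,c]}$ is within $\delta+\delta'$ of $K$, or $t<1$ and $M_{[t,1]}$ is. Condition on $\mathcal F_c$ in the first case and on $\mathcal F_t$ in the second. This proves \eqref{eq:trans}, and hence transversality. Together with (T1), it gives $\Lambda_I(|M-K|<\delta')\le C\delta'$.

It remains to bound the expectation in (T2). For $G^I$, the integrand is at most $C(\Theta_-^2+\Theta_+^2)$, where $\Theta_\pm$ is the variable $\Theta_0$ of the subtree rooted at $I_\pm$. This variable depends only on the increments in $I_\pm$. Conditioning on them gives
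$\E[\Theta_\pm^2;|G^I|\le L\eps]\le C\eps\,\E\Theta_\pm^2=O(\eps^4)$.

For $M-K$, the integrand is at most $C\Theta_0^2$. For fixed $k$, the variable $\Theta_0-\Theta_k$ is $O(\eps)$ and vanishes unless $|G^I|\le C\eps$ for some $I$ of level less than $k$. By \eqref{eq:trans}, its square has integral $O(\eps^4)$ over $\{|M-K|\le L\eps\}$. Finally, $\E\Theta_k^2\le C\eps^32^{-k/12}$, and $k$ is arbitrary.
\end{proof}

Fix finitely many pairwise transversal thresholds $(G^l,\Lambda^l,\nu^l)$, and let
$\mathcal H=\bigoplus_lL^2(\Omega\times\R,\Lambda^l\otimes dx)$.
A \emph{multiplier} is a bounded function $\Psi$ on $\Omega$ that is smooth for every $n$, with $\max_i|\partial_i\Psi|+|\partial^2\Psi|\le C/\sqrt n$. Every $C_c^\infty$ function of finitely many values of $X$ is a multiplier.

Call $u\in\mathcal H$ \emph{elementary} if each component $u^l$ is given as a finite sum of products $\Psi(\omega)\psi(x)$, with $\Psi$ a multiplier and $\psi\in C_c^\infty(\R)$. Elementary functions are dense in $\mathcal H$. For such $u$, put
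\[
T_nu=\eps^{-1/2}\sum_lu^l(X,G^l/\eps).
\]
By (T1) and transversality, $\|T_nu\|\to\|u\|_{\mathcal H}$. We say that a sequence $R_n\in L^2(\PP)$ \emph{has profile} $u\in\mathcal H$ if there are elementary $u_j\to u$ with $\lim_j\limsup_n\|R_n-T_nu_j\|=0$. This relation is linear.

\begin{lemma}[Recognizing profiles]\label{lem:recognize}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $\Psi_n$ be uniformly bounded and converge continuously to $\Psi$ at $\Lambda^l$-almost every path. Let $\psi$ be bounded and compactly supported, with finitely many discontinuities. Then $\eps^{-1/2}\Psi_n\psi(G^l/\eps)$ has profile $\Psi\psi$, placed in the $l$th summand. If $\psi$ is Lipschitz, $G^l$ may be replaced by $G^l_n$.
\item If $R_n$ has a profile, then $\max_i\|(1-E_i)R_n\|\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By (T1), $\limsup\eps^{-1}\E\psi^2(G^l/\eps)\le\Lambda^l(\Omega)\int\psi^2$ for every such $\psi$. We may therefore assume that $\psi\in C_c^\infty$. The measures $\eps^{-1}\psi^2(G^l/\eps)\,d\PP$ converge weakly to $(\int\psi^2)\Lambda^l$. For a multiplier $\Psi'$, the extended continuous mapping theorem gives
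\[
\eps^{-1}\E\big[(\Psi_n-\Psi')^2\psi^2(G^l/\eps)\big]\to\int(\Psi-\Psi')^2d\Lambda^l\int\psi^2,
\]
and the right side can be made arbitrarily small. For Lipschitz $\psi$, replacing $G^l$ by $G^l_n$ causes an error of squared norm at most $C\eps^{-3}\E[|G^l_n-G^l|^2;|G^l|\le C\eps]$. This tends to zero by (T2).

(ii) By (i), it suffices to consider $R_n=\eps^{-1/2}\Psi\psi(G^l_n/\eps)$ with $\Psi\psi$ elementary. Then $\|\partial_iR_n\|\le C\eps^{-1}n^{-1/2}=C\eps$, and \eqref{eq:poincare} applies.
\end{proof}

The next lemma replaces the birthday formula for path-dependent payoffs. A hat denotes the Fourier transform in $x$.

\begin{lemma}[The projection near a threshold]\label{lem:profile}
Put $q^l_t=\int_0^t(\nu_s^l)^4ds$. If $R_n$ has profile $u$, then
\[
\lim_{n\to\infty}\|QR_n\|^2=\sum_l\iint\big(1-e^{-q_1^lv^4/2}\big)\,|\hat u^l(\omega,v)|^2\,\frac{dv}{2\pi}\,\Lambda^l(d\omega).
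\]
\end{lemma}

\begin{proof}
Let $\Pi_t=\prod_{i\le nt}P_i$, so that $Q=1-\Pi_1$. Define
\[
J_t(u)=\sum_l\iint e^{-q^l_tv^4/2}|\hat u^l|^2\,\frac{dv}{2\pi}\,d\Lambda^l,\qquad
(\mathcal L_su)^l=(\nu^l_s)^2\,\partial_x^2u^l .
\]
We show that $\|\Pi_tR_n\|^2\to J_t(u)$ for all $t$. Differentiating the exponential gives, for elementary $u$,
\begin{equation}\label{eq:J}
J_t(u)=\|u\|^2-\frac12\int_0^tJ_s(\mathcal L_su)\,ds .
\end{equation}

\textbf{Step 1: the same equation at finite $n$.} Let $u$ be elementary. Let $R_n$ be $T_nu$ with each $G^l$ replaced by $G^l_n$; it has profile $u$. For a single term $\eps^{-1/2}\Psi\psi(G_n/\eps)$, the identity $\sqrt n\,\eps^{-2}=n$ gives
\begin{equation}\label{eq:split}
\sqrt n\,\partial_i^2R_n=H_{n,i}+r_{n,i},\qquad
H_{n,i}=\eps^{-1/2}\Psi\,\psi''(G_n/\eps)\,(\sqrt n\,\partial_iG_n)^2 .
\end{equation}
The remainder collects the terms containing $\partial_i^2G_n$, $\partial_i\Psi\,\partial_iG_n$ and $\partial_i^2\Psi$. By (T1) and (T2),
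\[
\frac1n\sum_i\|r_{n,i}\|^2\le C\eps^{-3}\,\E\big[|\partial^2G_n|^2+n^{-1};\,|G|\le C\eps\big]\to0 .
\]
Sum these decompositions over the terms of $u$, keeping the same notation. The norms $\|H_{n,i}\|$ are uniformly bounded. For $s\in(0,1)$, condition (T3) and Lemma~\ref{lem:recognize}(i) show that $H_{n,i(s)}$ has profile $\mathcal L_su$. Lemma~\ref{lem:recognize}(ii) and dominated convergence in $s$ then give
\[
\sum_i\|(1-E_i)\partial_i^2R_n\|^2\to0 .
\]
Now $\|R_n\|^2-\|\Pi_tR_n\|^2=\sum_{i\le nt}\|(1-P_i)P_1\cdots P_{i-1}R_n\|^2$. Applying \eqref{eq:second} to each $P_1\cdots P_{i-1}R_n$, we obtain
\begin{equation}\label{eq:discreteJ}
\|\Pi_tR_n\|^2=\|u\|^2-\frac12\int_0^t\|\Pi_sH_{n,i(s)}\|^2ds+o(1).
\end{equation}

\textbf{Step 2: comparison.} For elementary $u$, put
$d(t,u)=\limsup_n\big|\,\|\Pi_tT_nu\|^2-J_t(u)\big|$. Then
\[
d(t,u)\le\|u\|^2,\qquad|d(t,u)-d(t,u')|\le2\|u-u'\|(\|u\|+\|u'\|).
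\]
Hence $d(t,\cdot)$ extends continuously to $\mathcal H$. The extension equals $\limsup_n|\,\|\Pi_tR_n\|^2-J_t(u)|$ for every sequence $R_n$ with profile $u$. Equations \eqref{eq:J} and \eqref{eq:discreteJ} and the reverse Fatou lemma give
\begin{equation}\label{eq:gronwall}
d(t,u)\le\frac12\int_0^td(s,\mathcal L_su)\,ds
\end{equation}
for elementary $u$. By density, this holds whenever $u$ and $\partial_x^2u$ belong to $\mathcal H$.

Suppose that $\hat u$ vanishes for $|v|>V$. The operators $\mathcal L_s$ preserve this property and have norm at most $CV^2$ on such functions. Iterating \eqref{eq:gronwall} $j$ times gives $d(t,u)\le\|u\|^2(C^2V^4/2)^j/j!$. Thus $d(t,u)=0$. Such $u$ are dense in $\mathcal H$, so $d$ vanishes identically.
\end{proof}

\begin{lemma}[Hermite tails and birthday times]\label{lem:tails}
Let $F=(X_1-K)^+$ or $F=\one\{X_1>K\}$. Then $\mathsf T(x)\sim\varphi(K)x^{-\lambda}/(2\pi\lambda)$ as $x\to\infty$. Let $B_r$ be the first draw at which some period has been visited $r+1$ times, and put $N_r=((r+1)!\,n^r)^{1/(r+1)}$. If $m\le\infty$ and $m/N_r\to c\in(0,\infty]$, then
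\[
\E\,\mathsf T\big(B_r\wedge(m+1)\big)\sim\frac{\varphi(K)}{2\pi\lambda}\,N_r^{-\lambda}\,\E\big[(\mathbf e^{1/(r+1)}\wedge c)^{-\lambda}\big].
\]
\end{lemma}

\begin{proof}
For $k\ge2$, integration by parts gives $c_k=\varphi(K)h_{k-1}(K)/\sqrt k$ for the digital and $c_k=\varphi(K)h_{k-2}(K)/\sqrt{k(k-1)}$ for the call. Mehler's formula reads
\[
\sum_kz^kh_k(K)^2=(1-z^2)^{-1/2}e^{K^2z/(1+z)} .
\]
Karamata's Tauberian theorem yields $\varphi(K)^2\sum_{k\le x}h_k(K)^2\sim\varphi(K)\sqrt x/\pi$. Partial summation gives the tail.

The birthday limit theorem states that $B_r/N_r$ converges in law to $\mathbf e^{1/(r+1)}$ \citep{Holst}. A union bound over sets of $r+1$ draws gives $\PP(B_r\le xN_r)\le x^{r+1}$. Since $\lambda<r+1$, the variables $(B_r/N_r)^{-\lambda}$ are uniformly integrable. The claim follows, because $\mathsf T(x)\le Cx^{-\lambda}$ for $x\ge1$.
\end{proof}

\subsection{Proofs}

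\begin{proof}[Proof of Theorem~\ref{thm:birthday} and Corollary~\ref{cor:depth}]
A coordinate of length $k$ is multi-affine of degree at most $k$. A coordinate of length $n$ is a nonzero multiple of $\xi_V$, where $V$ is the set of positions of the price letter. This proves the first claim.

Let $p_k(\alpha)$ be the probability that $k$ draws give the periods the occupation numbers $\alpha=(\alpha_1,\dots,\alpha_n)$. The Hermite generating function gives the orthogonal expansion
\begin{equation}\label{eq:addition}
h_k(X_1)=\sum_{|\alpha|=k}\sqrt{p_k(\alpha)}\,\prod_ih_{\alpha_i}(\xi_i).
\end{equation}
The terms with some $\alpha_i\ge2$ are orthogonal to all multi-affine functions. The remaining terms sum to $\sqrt{k!}\,S^{(1,\dots,1)}$, with $k$ letters, and this sum has squared norm $\PP(B>k)$. The projection of $F$ onto the multi-affine functions of degree at most $m$ is therefore itself a portfolio of depth $m$. Its error is $\sum_{k\le m}c_k^2\PP(B\le k)+\sum_{k>m}c_k^2$, which is the stated formula.

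The probability $\PP(B>k)$ is $k!$ times the $k$th elementary symmetric polynomial of the $\Delta_it$. By Maclaurin's inequality, it is largest on the uniform grid. Corollary~\ref{cor:depth} now follows from Lemma~\ref{lem:tails} with $r=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The projection onto the multi-affine functions is $(1-Q)\E[\,\cdot\mid\xi]$, and the two factors commute. Hence
\[
0\le\cE_n(F)-\|QF\|^2\le\|F(X)-F(X-X^\circ)\|^2 .
\]
For a Lipschitz payoff, the right side is $O(n^{-1}\log n)$. For our jump payoffs $\one\{G>0\}$, the function $G$ is Lipschitz and has a bounded density. The right side is then at most $\PP(|G|\le Cn^{-1/3})+\PP(\|X^\circ\|_\infty>n^{-1/3})=O(n^{-1/3})$. It therefore suffices to find the asymptotics of $\|QF\|^2$.

Take $a=A\eps$, with $G_n$ as in Lemma~\ref{lem:thresholds}. The constants $C$ below do not depend on $A$. Since $\chi''=\rho''-\delta_0$, we have
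\begin{equation}\label{eq:chi}
|\hat\chi_A(v)|=v^{-2}\,|1-\widehat{\rho''}(Av)|\le2v^{-2},\qquad\lim_{A\to\infty}|\hat\chi_A(v)|=v^{-2}\quad(v\ne0).
\end{equation}
The substitution $y=qv^4/2$ gives
\begin{equation}\label{eq:kappa}
\int_\R\frac{1-e^{-qv^4/2}}{v^2}\frac{dv}{2\pi}=\kappa_0q^{1/4},\qquad
\int_\R\frac{1-e^{-qv^4/2}}{v^4}\frac{dv}{2\pi}=\kappa_1q^{3/4}.
\end{equation}

\textbf{Step 1: jumps.} Let $F=\one\{G>0\}$ with $G=Y-K$ or $G=M-K$. Put $F_n=\rho_a'(G_n)$. By (T2),
\[
\E|\partial^2F_n|^2\le Ca^{-4}n^{-1}\PP(|G|\le Ca)+a^{-2}o(\eps^3)\le CA^{-3}\eps+o(\eps).
\]
By \eqref{eq:poincare}, the same bound holds for $\|QF_n\|^2$. Condition (T2) also gives $\|F_n-\rho'_a(G)\|^2=o(\eps)$. Hence $\eps^{-1/2}(F_n-F)$ has profile $\chi_A'$, by Lemma~\ref{lem:recognize}(i). Apply Lemma~\ref{lem:profile} to this sequence and then let $A\to\infty$. Equations \eqref{eq:chi} and \eqref{eq:kappa} yield
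\[
\eps^{-1}\|QF\|^2\to\kappa_0\int q_1^{1/4}\,d\Lambda .
\]
For $G=Y-K$, we have $q_1=\|\nu\|_{L^4}^4$ and $\Lambda(\Omega)=p(K)$. For $G=M-K$, we have $q_1=\tau$ and $\Lambda(\tau\in dt)=f_1(K,t)\,dt$. This proves (b) and the second formula in (a).

\textbf{Step 2: a single kink.} Let $F=G^+$ with $G=Y-K$, and put $F_n=\rho_a(G)$. Then $\E|\partial^2F_n|^2\le Ca^{-1}n^{-1}=C\eps^3/A$, and $\eps^{-3/2}(F_n-F)$ has profile $\chi_A$. As in Step~1, $\eps^{-3}\|QF\|^2\to\kappa_1\int q_1^{3/4}d\Lambda$. This completes (a).

\textbf{Step 3: the maximum.} Let $F=(M-K)^+$. For $K>0$, put $F_n=\rho_a(U-K)$ and $F_n^{[k]}=\rho_a(U^{[k]}-K)$. For $K=0$, put $F_n=U$ and $F_n^{[k]}=U^{[k]}$, and omit the threshold $M-K$ and its terms below. We have
\[
|\partial^2F_n|\le|\partial^2U|+Ca^{-1}n^{-1/2}\one\{|M-K|\le Ca\}.
\]
Lemma~\ref{lem:soft} and \eqref{eq:poincare} therefore give
\begin{equation}\label{eq:twoerrors}
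\|QF_n\|\le CA^{-1/2}\eps^{3/2},\qquad\|F_n-F_n^{[k]}\|\le CA^{3/2}2^{-k/24}\eps^{3/2}.
\end{equation}

Fix $k$, and consider the thresholds $M-K$ and $G^I$, for $I\in\cD_j$ with $j<k$. In the recursion for $U^{[k]}$, each value is within $Ca$ of the corresponding maximum. So there is a constant $C'$ such that every node with $|G^I|>C'a$ simply copies the value of the child with the larger maximum. Suppose that at most one of our thresholds has modulus at most $C'a$. If it is $G^I$, then the only correction is $\chi_{a_j}(G^I)$, made at $I$, and it reaches the root exactly when $M_I=M$. In all cases,
\begin{equation}\label{eq:layers}
F_n^{[k]}-F=\chi_a(M-K)+\sum_{j<k}\sum_{I\in\cD_j}\one\{M_I=M>K\}\,\chi_{a_j}(G^I).
\end{equation}
By \eqref{eq:trans}, the excluded event has probability $O(\eps^2)$. Both sides of \eqref{eq:layers} are always $O(\eps)$, so the identity holds up to $O(\eps^2)$ in $L^2$.

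The indicator in \eqref{eq:layers} is continuous at $\Lambda_I$-almost every path. Indeed, $\Lambda_I(M=K)=0$. Moreover, under $\Lambda_I$ the increments outside $I$ are Brownian and independent of those inside, so a tie between $M_I$ and the maximum outside $I$ is a null event. Thus $\eps^{-3/2}(F_n^{[k]}-F)$ has a profile with components $\chi_A$ and $\one\{M_I=M>K\}\chi_{A|I|^{1/4}}$.

Apply Lemma~\ref{lem:profile} to this sequence. Then let $k\to\infty$, and finally $A\to\infty$. By \eqref{eq:chi}--\eqref{eq:twoerrors},
\begin{equation}\label{eq:sumI}
\eps^{-3}\|QF\|^2\to\kappa_1\int_0^1t^{3/4}f_1(K,t)\,dt+\kappa_1\sum_I\int_{\{M_I=M>K\}}(\tau_+-\tau_-)^{3/4}\,d\Lambda_I .
\end{equation}
The limit in $A$ uses dominated convergence, which applies because the sum is finite, as we now show.

\textbf{Step 4: the constant.} Let $c$ be the midpoint of $I$. Under $\Lambda_I$, the event $\{M_I=M\}$ says that the maximum on $[0,c]$ is attained in $I_-$ and the maximum on $[c,1]$ is attained in $I_+$. The paths seen backward and forward from $c$ are independent Brownian motions under $\PP$. On this event, $(\tau_-,\tau_+)$ therefore has $\Lambda_I$-density
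\[
\int_0^\infty f_c(y,c-s)f_{1-c}(y,t-c)\,dy=\frac{\varphi(0)}{\pi\,(t-s)^{3/2}\sqrt{s(1-t)}},\qquad(s,t)\in I_-\times I_+ .
\]
Given $s,t,y$, the value $M=X_s-X_0$ is the endpoint of a meander of length $s$. The restriction $M>K$ thus contributes the factor $e^{-K^2/(2s)}$. The rectangles $I_-\times I_+$ tile $\{s<t\}$ up to a null set, so \eqref{eq:sumI} is the formula in (c).

For $K=0$, put $\ell=t-s$. Since $\int_0^{1-\ell}(s(1-\ell-s))^{-1/2}ds=\pi$, the sum in \eqref{eq:sumI} equals
\[
\varphi(0)\int_0^1\ell^{-3/4}d\ell=4\varphi(0).
\]
This also bounds the sum for $K>0$. Finally, $X_1$ is a signature coordinate, so $\cE_n(M-X_1)=\cE_n(M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
Let $\beta(x,t)=\int_0^xb(y,t)\,dy$. By Girsanov's theorem and It\^o's formula,
\[
\frac{d\PP^b}{d\PP}=\exp\Big(\beta(X_1,1)-\int_0^1\big(\partial_t\beta+\tfrac12\partial_xb+\tfrac12b^2\big)(X_t,t)\,dt\Big).
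\]
This density is bounded away from zero on bounded subsets of $\Omega$. It suffices to construct variables $V_n$, supported in a fixed bounded set and orthogonal under $\PP$ to all multi-affine functions, with $\|V_n\|\le C$ and $\E[V_nF]\ge c\eps^\lambda$ for large $n$. Indeed, for each multi-affine $H$ we then have
\[
c\eps^\lambda\le\E[V_n(F-H)]\le C\|F-H\|_{L^2(\PP^b)} .
\]

Let $G$ be the threshold $Y-K$ or $M-K$ appearing in the payoff. For $F=M$, take $G=G^{[0,1]}$. Take $0<A\le1$ and $a=A\eps$, with $G_n$ and $F_n$ as in the previous proof. Then $\|F-F_n\|\le Ca^\lambda$.

Let $\bar U$ be the smoothed maximum of Lemma~\ref{lem:soft} with width $1$. Put $\Psi=\zeta(\bar U(X))\zeta(\bar U(-X))$, where $0\le\zeta\in C_c^\infty$. By that lemma, $\Psi$ is a multiplier with bounded support. If $\zeta=1$ on a large enough interval, then
\[
c_0:=\int\Psi\int_0^1\nu_t^2\,dt\,d\Lambda>0 .
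\]
Choose $\psi\in C_c^\infty$ as follows. For a kink, take $\psi\ge0$ with $\psi=1$ on $[-1,1]$. For a jump, take $\psi(x)=-x$ on $[-1,1]$. With $\partial_i^*=\xi_i-\partial_i$ the adjoint of $\partial_i$, set
\[
R_n=\eps^{-1/2}\Psi\psi(G_n/\eps),\qquad V_n=n^{-1/2}\sum_i(\partial_i^*)^2R_n .
\]
Then $V_n$ has the required support. It is orthogonal to multi-affine $H$ because $\partial_i^2H=0$. The Hermite expansion gives
\[
\|V_n\|^2=\frac1n\Big\|\sum_i\partial_i^2R_n\Big\|^2+\frac4n\sum_i\|\partial_iR_n\|^2+2\|R_n\|^2 .
\]
The first term is at most $\E|\partial^2R_n|^2$. By \eqref{eq:split}, $\limsup_n\|V_n\|\le C$, with $C$ independent of $A\le1$.

Next, $\E[V_nF_n]=\eps^2\E[R_n\sum_i\partial_i^2F_n]$. For a kink, \eqref{eq:chain} and the chain rule give $\partial_i^2F_n\ge\rho_a''(G_n)(\partial_iG_n)^2$. For a jump,
\[
\partial_i^2F_n=\rho_a'''(G_n)(\partial_iG_n)^2+\rho_a''(G_n)\,\partial_i^2G_n,
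\]
and the last term contributes $o(\eps^{1/2})$ by (T2) and the Cauchy--Schwarz inequality. We have $\int\rho_A''=-\int x\rho_A'''(x)\,dx=1$ and $\sum_i(\partial_iG_n)^2=\int_0^1(\sqrt n\,\partial_{i(t)}G_n)^2dt$. In both cases, (T1)--(T3) therefore yield $\liminf\eps^{-\lambda}\E[V_nF_n]\ge c_0$. It follows that $\liminf\eps^{-\lambda}\E[V_nF]\ge c_0-CA^\lambda$, which is positive for small $A$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bs}]
Write $F=(S_1-K)^+=\sigma K(X_1+d_2)^++g(X_1)$. The function $g$ is $C^1$, its derivative is locally Lipschitz, and $g''(X_1)\in L^2$. Theorem~\ref{thm:birthday} and the bound $\PP(B\le k)\le\binom k2/n$ give $\cE_n(g(X_1))\le\|g''(X_1)\|^2/(2n)$. Since $\cE_n^{1/2}$ is a seminorm, Theorem~\ref{thm:main}(a) gives the stated asymptotics for $\cE_n(F)$.

Let $\eta_i$ be the $i$th return divided by its standard deviation. It is a centered function of $\xi_i$, and
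\[
\varrho:=\E[\xi_i\eta_i]=\sigma\big(n(e^{\sigma^2/n}-1)\big)^{-1/2}=1-O(1/n).
\]
As in Theorem~\ref{thm:birthday}, the return signature spans the orthonormal products $\eta_V=\prod_{i\in V}\eta_i$. For any coefficients,
\[
\Big\|\sum_Vc_V(\xi_V-\eta_V)\Big\|^2=2\sum_Vc_V^2(1-\varrho^{|V|})\le\frac Cn\sum_V|V|c_V^2 .
\]
Take $c_V=\E[F\xi_V]$, or take $c_V=\E[F\eta_V]$. In either case, the Bessel and Gaussian Poincar\'e inequalities give $\sum_{V\ni i}c_V^2\le\|(1-E_i)F\|^2\le C/n$. Hence $\sum_V|V|c_V^2\le C$. The projection of $F$ onto either span is thus within $Cn^{-1/2}$ of the other span. So $|\cE_n^{\rm ret}(F)^{1/2}-\cE_n(F)^{1/2}|\le Cn^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:powers}]
Each retained nonconstant coordinate is a combination of monomials $\xi_i\prod_{j<i}\xi_j^{\alpha_j}$ with all $\alpha_j\le r$. Words of length $n$ produce each such monomial. The retained span is therefore spanned by $1$ and the Hermite products with $\max_j\alpha_j\le r$ whose last nonzero index equals $1$. Any Hermite product whose last nonzero index equals $1$ is a trading gain. A product whose last nonzero index is at least $2$ is orthogonal to constants and to all trading gains.

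Let $\mathcal C_k$ be the event that, after $k$ draws, the latest occupied period contains at least two draws. By \eqref{eq:addition},
\[
\cV_n=\sum_{k\ge2}c_k^2\,\PP(\mathcal C_k),\qquad
\cE_n^{(r)}-\cV_n=\E\,\mathsf T(B_r)-\sum_{k\ge2}c_k^2\,\PP(B_r\le k,\ \mathcal C_k).
\]
On $\mathcal C_k$, the two largest draws are within $1/n$ of each other. Hence $\PP(\mathcal C_k)\le1-(1-1/n)^k\le k/n$. For fixed $k\ge2$,
\[
\PP(\mathcal C_k)=1-\frac kn\sum_{i=0}^{n-1}(i/n)^{k-1}\sim\frac k{2n}.
\]
For the call, $\sum_{k\ge2}kc_k^2=\operatorname{Var}\one\{X_1>K\}$, and dominated convergence gives the asymptotics of $\cV_n$. For the digital, $\cV_n\le\sum_kc_k^2\min\{1,k/n\}=O(n^{-1/2})$ by Lemma~\ref{lem:tails}.

That lemma, with $m=\infty$, shows that $\E\,\mathsf T(B_r)$ has the asymptotics claimed for the excess. For any $L>0$, splitting the subtracted sum at $k=LN_r$ and at $k=N_r/L$ bounds it, when $L\ge1$, by
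\[
\E\big[\mathsf T(B_r);\,B_r\le N_r/L\big]+\frac{LN_r}{n}\,\mathsf T(N_r/L)+\mathsf T(LN_r).
\]
Multiply by $N_r^\lambda$ and let $n\to\infty$. The middle term vanishes because $N_r=o(n)$. The other two vanish as $L\to\infty$, by the uniform integrability and the tail estimate in Lemma~\ref{lem:tails}. The subtracted sum is therefore $o(N_r^{-\lambda})$.
\end{proof}

\end{document}
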